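# THE LIMITS OF INFINITESIMAL PERTURBATION ANALYSIS FOR FINITE-HORIZON OPTIMIZATION OF MAKE-TO-STOCK FLUID LINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we ask how many independent finite-horizon runs of a Make-To-Stock fluid line with $d\ge2$ machines are needed to find hedging points that are globally $\varepsilon$-optimal in a fixed box. Holding costs are nondecreasing downstream. The inputs may be arbitrarily dependent, subject to bounded totals and a bounded-density condition on ties. If each run reports its event times, all rates at those times, the sample costs and their derivatives, the worst-case number of runs is $\varepsilon^{-3d/(d+1)}$ up to logarithmic factors. The sample cost and its gradient already attain this exponent. Sample costs alone give the exponent $(3d+2)/(d+1)$, while complete rate histories give the exponent 2. Thus perturbation analysis attains the complete-information exponent for two machines, where it still loses a logarithm, and for no longer line.

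## 1. INTRODUCTION

This paper concerns the Make-To-Stock (MTS) problem of Panayiotou and Cassandras (2004, 2006), in which buffer capacities (hedging points) are chosen to balance inventory against backlog. For a two-machine Stochastic Fluid Model, they obtain Infinitesimal Perturbation Analysis (IPA) estimators of the cost gradient. These are non-parametric and are computed from event times and from the rates at those times. Wardi et al. (2013) extend the approach to continuous marked graphs. We ask how well *any* method can optimize a line from data of this kind.

We consider $d\ge2$ machines that start empty and run for a finite time, under the cost conditions of Section 2 and Assumptions A1–A3 of Section 3. Up to logarithmic factors, the worst-case number of runs is $\varepsilon^{-p}$, with $p$ as follows.

| Data from each run | $d=2$ | $d=3$ | general $d$ |
|---|---|---|---|
| sample costs | $8/3$ | $11/4$ | $3-\frac1{d+1}$ |
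| also event times, rates at events, IPA derivatives | $2$ | $9/4$ | $3-\frac3{d+1}$ |
| complete rate histories | $2$ | $2$ | $2$ |

The main result is the lower bound in the middle row. It covers all adaptive procedures, and it is matched by one that uses only the sample cost and its IPA gradient. Hence no further processing of the event data improves the exponent. IPA saves a factor $\varepsilon^{-2/(d+1)}$, up to logarithms, and this gain fades as the line grows. For two machines we also prove a lower bound of order $\varepsilon^{-2}\log(1/\varepsilon)$, whereas $O(\varepsilon^{-2})$ complete rate histories suffice.

In earlier work, lower bounds for simulation optimization have mostly treated the cost as a black box. With noisy values, the exponent is $d+2$ for Lipschitz functions and $2+d/s$ for smoothness $s$ (see Wang et al. (2018), Du and Hong (2026) and references therein). Those bounds do not transfer to a line, whose costs are special and whose events carry extra information. Qin et al. (2026) give sharp bounds of order $\varepsilon^{-2}$, with their horizon dependence, for an inventory with independent, possibly censored, demands. Hall and Yatchew (2007) show that derivative data reduce the effective dimension of regression. The logarithm that arises when noisy differences are integrated in the plane is familiar from Barooah and Hespanha (2007).

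We borrow the min-plus description of fluid event graphs (e.g., Xie (2002)), standard testing arguments (Tsybakov (2009)), the cone decomposition of Varchenko (1987) and Lawrence (1991), and hyperbolic cross truncation (Dũng et al. (2018)). The main new ingredient is a family of inputs that places a small dip in the cost, at a location that the event data almost entirely conceal.

## 2. MODEL

Machine $k\in\{1,\dots,d\}$ has maximum rate $\mu_k(t)$ and feeds buffer $k$, of capacity $\theta_k$. It draws from buffer $k+1$, except that machine $d$ has an unlimited supply. Buffer 1 holds finished goods and faces demand at rate $\mu_0(t)$.

Let $P_0(t)=\int_0^t\mu_0$. The cumulative outputs $P_k$ are absolutely continuous with $P_k(0)=0$, and the contents $x_k=P_k-P_{k-1}$ satisfy
$$x_1\le\theta_1,\qquad 0\le x_k\le\theta_k\quad(k\ge2).$$
We have $0\le dP_k/dt\le\mu_k$, and $dP_k/dt=\mu_k$ at almost all times when machine $k$ is neither blocked ($x_k=\theta_k$) nor starved ($k<d$ and $x_{k+1}=0$). For $d=2$ this is the system of Panayiotou and Cassandras (2004), with $\theta=(\theta_F,\theta_W)$.

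We take the horizon as the unit of time. The objective is $J(\theta)=\mathbb E[L(\theta)]$, where
$$L(\theta)=\int_0^1\Big(c_1[x_1]^++c_D[-x_1]^++\sum_{k=2}^dc_kx_k\Big)dt,$$
with $c_1\ge\dots\ge c_d>0$ and $c_D>0$. Put $c_{d+1}=0$ and $h_k=c_k-c_{k+1}$. Then
$$L=\int_0^1\Big(\sum_{k=1}^dh_kP_k+c_DP_0-(c_1+c_D)\min\{P_0,P_1\}\Big)dt.\tag{1}$$
Throughout, $z_k=\theta_1+\dots+\theta_k$, $z_0=0$, and $|\cdot|$ is the maximum norm.

Let $\gamma=1/(32d)$. Experiments are allowed in $\Theta=[1,2]^d$, and the optimum is sought in the slightly smaller box $\Theta_0=[1+2\gamma,2-2\gamma]^d$. A *procedure* makes $N$ runs, with independent inputs drawn from one unknown law. It chooses each $\theta\in\Theta$ using past observations and randomization, and finally returns $\hat\theta\in\Theta_0$. It *succeeds* if
$$J(\hat\theta)\le\min_{\Theta_0}J+\varepsilon$$
with probability at least $2/3$.

## 3. THE LIMITS OF INFINITESIMAL PERTURBATION ANALYSIS

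In this section we compare three kinds of observation.

- The *cost record* consists of the sample functions $\int[x_1]^+$, $\int[-x_1]^+$ and $\int x_k$, $k\ge2$.
- The *IPA record* adds their gradients in $\theta$, where these exist. It also gives the type and time of every event at which a buffer becomes or ceases to be full or empty, and the one-sided limits of all $\mu_k$ and $dP_k/dt$ at those times.
- The *rate record* consists of the entire functions $\mu_0,\dots,\mu_d$.

Lemma 1 will show that, under A1 and A2 below, each of
$$P_1(t),\ \dots,\ P_d(t),\ \min\{P_0(t),P_1(t)\}\tag{2}$$
is piecewise affine in $\theta$. A *piece* of such a function is an affine function $\beta_n+n\cdot\theta$ that agrees with it on a nonempty open subset of $\Theta$. Several pieces *meet* if they all equal the function at some point of $\Theta$.

**Assumptions:**

**A1:** The rates are nonnegative and piecewise analytic w.p. 1.

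**A2:** W.p. 1, $\int_0^1\mu_k\le K$ for $k=0,\dots,d$.

**A3:** For every $t$, every function in (2), all affinely independent $n_0,\dots,n_j$ ($1\le j\le d$), and every Borel set $S\subset\mathbb R^j$,
$$\Pr\big[\text{pieces with these slopes exist and meet, and }(\beta_{n_i}-\beta_{n_0})_{i=1}^j\in S\big]\le\Lambda\operatorname{vol}(S).$$

A3 says that ties do not concentrate at particular hedging points, and Lemma 2 verifies it for a standard class of inputs. No independence among machines, demand or time instants is assumed.

Let $N_{\rm cost}$, $N_{\rm IPA}$ and $N_{\rm rate}$ be the least $N$ for which a procedure using the corresponding record succeeds for every law satisfying A1–A3. The letter $C$ denotes positive constants that depend only on $d$, $K$, $\Lambda$ and the cost coefficients.

### 3.1 Preliminary Results

*3.1.1. Sample Path Representation.* A *chain* to $(k,t)$ consists of times $0=t_0\le\dots\le t_M=t$ and indices $i_1,\dots,i_{M+1}\in\{0,\dots,d\}$ with $i_{M+1}=k$, in which 0 never follows a positive index. Its length is
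$$\sum_{m=1}^M\Big(\int_{t_{m-1}}^{t_m}\mu_{i_m}+[z_{i_{m+1}}-z_{i_m}]^+\Big).$$

**Lemma 1.** Under A1 and A2, $P_k(t)$ is the infimum of the lengths of chains to $(k,t)$. On $\Theta$, each function in (2) is a minimum of affine functions with intercepts in $[0,K]$ and slopes in the finite set $\{n\in\mathbb Z_{\ge0}^d:\sum n_i\le K\}$.

*Proof.* Call the infimum $\tilde P_k(t)$. The inequalities
$$P_i(t)-P_i(s)\le\int_s^t\mu_i,\qquad P_j\le P_i+[z_j-z_i]^+\quad(j\ge1)$$
give $P\le\tilde P$. Extending chains shows that $\tilde P$ obeys the same inequalities, and truncating chains shows that it is nondecreasing. Hence it is absolutely continuous.

Let $D=\max_k(\tilde P_k-P_k)$. At almost every time, every maximizing term has derivative $D'$. Suppose $D>0$, so that index 0 is not a maximizer. If a maximizer $k$ is blocked, then $k-1$ is a maximizer and is not starved. If it is starved, then $k+1$ is a maximizer and is not blocked. Thus some maximizer works at full rate, and $D'\le0$. Since $D(0)=0$, we get $D\equiv0$.

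Finally, group the chains by slope. The chain that stays at $k$ has length at most $K$, so larger slopes and intercepts are irrelevant on $\Theta$. ∎

**Lemma 2.** Suppose that the rates are constant on each of finitely many fixed periods, and that their values have a bounded joint density with bounded support. Then A3 holds for some $\Lambda$.

*Proof.* End the last period at $t$. Replacing the indices used in a period by the slowest of them does not lengthen a chain. It therefore suffices to consider the finitely many chains with one index per period. For $\min\{P_0,P_1\}$, take the final index to be 0 and allow it to follow any index.

Consider chains that are all shortest at one $\theta$. At a given period end, no two cross buffer $l$ in opposite directions, since exchanging their tails would lower their total length by at least $\theta_l$. So the coefficient of $\theta_l$ in $[z_{i_{m+1}}-z_{i_m}]^+$ is either 0 for all of them, or $\mathbf 1[i_{m+1}\ge l]-\mathbf 1[i_m\ge l]$ for all of them. On this family, the slope is thus an affine function of the indicators $\mathbf 1[i_m=i]$. Affinely independent slopes then force the intercept differences to be independent linear forms in the rates, and these have a bounded density.

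The bound is uniform in $t$ unless the last period is very short. If its length is below the reciprocal of the largest possible rate, a shortest chain has $i_M$ between $i_{M-1}$ and $i_{M+1}$, because a detour costs at least 1. (If $M=1$ there is only one piece.) The slope then does not depend on $i_M$, and the argument applies to the rates of the earlier periods. ∎

*3.1.2. A Family of Inputs.* Let $b_k^\circ=k(1+4\gamma)$ and $\xi_k^\circ=k(1-16\gamma)$, and define the boxes
$$B=b^\circ+[-\gamma,\gamma]^d,\qquad \Xi=\xi^\circ+[-4\gamma,4\gamma]^d.$$
For $b\in B$ and $\xi\in\Xi$, with $b_0=\xi_0=0$, we have for $k\ge1$
$$0<\xi_k-\xi_{k-1}\le1-8\gamma,\qquad k-\tfrac9{16}\le\xi_k<k<b_k<k+\tfrac16.\tag{3}$$

Let $\eta>0$ be small and $\delta=\eta^2$. For $\omega$ uniform on $[0,1]^d$, set $\tau_k=\frac12+(2k+\omega_k)\eta$. Let $H(t)$ rise linearly from 0 to 1 on $[\eta,2\eta]$ and be constant on either side.

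An input of *type 0* has no demand. Its cumulative capacities $U_k(t)=\int_0^t\mu_k$ are
$$U_k(t)=k\delta t+\xi_kH(t)+\min\{[t-\tau_k]^+/\delta,\ b_k-\xi_k\}.\tag{4}$$
Thus the line is loaded at the start. Near time $1/2$ each machine in turn has a short *burst*, the last term of (4), which may or may not fill its buffer. All bursts end before $t^*=\frac12+(2d+2)\eta$.

An input of *type* $k\in\{1,\dots,d\}$ differs in two ways. Only machines $1,\dots,k$ have bursts. In addition, on $[t^*,t^*+\eta]$ the rate $\mu_j$ is increased by $w_j/\eta$ for $j=0,\dots,k-1$. Here the $w_j$ are independent and uniform on $[3(k-j),3(k-j)+1]$, and $w_k=0$. This flushes buffers $1,\dots,k$ into a backlog.

The type, $(b,\xi)$ given the type, $\omega$ and $w$ are drawn independently. Define $p_0=0$ and
$$p_k=\min\{b_k,p_{k-1}+\theta_k\}=z_k+m_k(b-z),\qquad m_k(u)=\min\{0,u_1,\dots,u_k\}.\tag{5}$$

**Lemma 3.** For small $\eta$, uniformly in $\theta\in\Theta$,
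$$L=\tfrac12\sum_ih_i(\xi_i+p_i)+O(\eta)\quad\text{for type }0,$$
$$L=L_k-\tfrac12(c_D+c_{k+1})p_k+O(\eta)\quad\text{for type }k\ge1,$$
where $L_k$ does not depend on $\theta$.

*Proof.* For type 0 the solution is
$$P_k(t)=\min\{U_k(t),P_{k-1}(t)+\theta_k\}.\tag{6}$$
Indeed, by (3), no buffer is empty at a positive time and buffer $k$ is not full before $\tau_k$. After $\tau_k$, $U_k$ grows faster than $P_{k-1}$, so machine $k$ stays blocked once it is blocked. Hence $P_k=\xi_k+O(\delta)$ on $[2\eta,\frac12]$ and $P_k=p_k+O(\delta)$ after $t^*$.

For type $k$, (6) holds until $t^*$. During the flush, machines $1,\dots,k$ are not blocked, since the rates increase downstream. With $s=(t-t^*)/\eta$,
$$P_i(t)=\min_{i\le j\le k}\{P_j(t^*)+j\delta(t-t^*)+sw_j\},\qquad1\le i\le k.\tag{7}$$
For $i=0$ the right side equals $\min\{P_0,P_1\}$. We have $\frac56<p_{j+1}-p_j<\frac76$ and $2\le w_j-w_{j+1}\le4$. So from $t^*+\eta$ on, each of $P_1,\dots,P_k$ equals $P_k(t^*)$ plus a deterministic $O(\delta)$ term. Up to $O(\delta)$, the backlog is then $w_0-p_k>0$, and buffer $k+1$, if present, holds $\xi_{k+1}-p_k$. The buffers further upstream do not depend on $\theta$. ∎

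**Lemma 4.** Consider any mixture of these types in which $(b,\xi)$ has, for each type, at most $3/2$ times the uniform density on $B\times\Xi$. For small $\eta$ it satisfies A1–A3 with $K=4d$ and a constant $\Lambda_d$ depending only on $d$. For $d=2$ it also satisfies, on $(0,1]$, the three assumptions of Panayiotou and Cassandras (2004).

*Proof.* A1 and A2 are immediate. For A3, condition on the type and on $\omega$.

While (6) holds, $\min\{P_0,P_1\}=0$, and $P_k(t)$ has one piece unless its burst has begun. In that case its pieces are among $U_l(t)+z_k-z_l$, $0\le l\le k$. The vector $(U_1,\dots,U_k)(t)$ is a fixed translate of either $(b_1,\dots,b_k)$ or $(b_1,\dots,b_{k-1},\xi_k)$. So the intercept differences have bounded density.

In (7) with $s\le1/8$, only $j=i$ matters, and the intercept differences are those at time $t^*$. After the flush they are those of $P_k(t^*)$. For $1/8<s\le1$, the pieces are among
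$$(b_l-z_l)+(sw_j+z_j)+\text{a deterministic constant},\qquad0\le l\le j\le k.$$
Adding $\hat z$ to $z$ affects their differences exactly as adding $-\hat z_l$ to $b_l$ and $\hat z_j-\hat z_k$ to $sw_j$ does. Affinely independent slopes therefore make the intercept differences independent affine forms in $(b,sw)$. This vector has bounded density and bounded support, which proves A3.

For the last claim, the rates are piecewise constant and pairwise distinct. Both buffers may cease to be full at $t^*$, which is one of the simultaneous pairs allowed in that paper. Any other coincidence of events imposes a nontrivial equation on $(b,\xi,w)$ and has probability zero. ∎

*3.1.3. Localized Perturbations.* The blocking pattern $\sigma\in\{0,1\}^d$ of $u=b-z$ is given by $\sigma_k=\mathbf 1[u_k>m_{k-1}(u)]$, with $m_0=u_0=0$. Let $l(k)$ be the largest $l<k$ with $\sigma_l=0$, or 0 if there is none, and put $v_k=u_k-u_{l(k)}$. Apart from ties, pattern $\sigma$ occurs on the cone
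$$\mathcal K_\sigma=\{u:\ v_k>0\text{ if }\sigma_k=1,\ \ v_k<0\text{ if }\sigma_k=0\}.$$
Every $m_k$ is linear on this cone. The inverse change of variables is
$$u_k=v_k+\sum_{l<k,\ \sigma_l=0}v_l.\tag{8}$$
Hence every edge direction $\partial u/\partial v_k$ belongs to
$$\mathcal E=\{e_k,\ e_k+\dots+e_d:\ 1\le k\le d\}.$$

Take a nonzero smooth function $\psi$ supported in $[-1,1]^d$, and set
$$F=\prod_{e\in\mathcal E}(e\cdot\nabla)^d\psi,\qquad\Phi(y)=\int F(u-y)\,m_d(u)\,du.$$
Taking Fourier transforms shows that $F\ne0$.

**Lemma 5.** Let $g$ be smooth, $r>0$ and $|y|>2dr$. Then
$$\Big|\int_{\mathcal K_\sigma}F\Big(\frac{u-y}r\Big)g(u)\,du\Big|\le Cr^{2d}\max_{e\in\mathcal E}\|(e\cdot\nabla)^dg\|_\infty.$$
Moreover, $\Phi(y)=0$ for $|y|>2d$, and $\psi$ can be chosen so that $\Phi(0)=-1$.

*Proof.* By (8), some $|v_k(y)|$ exceeds $2r$. So $v_k$ has constant sign on the support of the integrand. Either the integral vanishes, or the $k$th constraint of $\mathcal K_\sigma$ can be dropped. The remaining region is invariant under translation along $e=\partial u/\partial v_k$. Integrating by parts $d$ times along $e$ gains a factor $r^d$, and the support has volume at most $(2r)^d$.

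Taking $g$ linear and summing over $\sigma$ gives the support of $\Phi$, since $d\ge2$.

The derivative of $m_d$ along $(1,\dots,1)$ is $1-\mathbf 1[u>0]$ almost everywhere, and $\int F=0$. So the derivative of $\Phi$ in that direction is $-\int_{u>-y}F(u)\,du$. Applying $\partial_1\cdots\partial_d$ gives $-F(-y)$, and therefore $\Phi\not\equiv0$. Translating $\psi$, dilating it to restore its support, and multiplying it by a constant gives $\Phi(0)=-1$. ∎

### 3.2 Lower Bounds

*3.2.1. Evaluation of the Cost.* In the *reference law*, type 0 has probability $\pi$ and type $k$ has probability $\pi h_k/(c_D+c_{k+1})$, where $\pi$ normalizes the total. The pair $(b,\xi)$ is uniform. By Lemma 3 the terms in $p_k$ cancel in expectation, so $J$ is constant on $\Theta$ up to $O(\eta)$.

Fix a nonzero smooth $\chi$ with values in $[0,1]$, supported in $\xi^\circ+[-2\gamma,2\gamma]^d$. Let $\mathcal S$ be a finite set of negative integer powers of 2, with largest element $\bar r\le\gamma/4$. For $a\in A=b^\circ+[-\gamma/2,\gamma/2]^d$, define
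$$f_a(b)=\alpha\sum_{r\in\mathcal S}r^{-d-1}F\Big(\frac{b-a}r\Big).$$
We require
$$4\alpha\|F\|_\infty\le(\min\mathcal S)^{d+1},\tag{9}$$
so that $|f_a|\le\frac12$.

*Law $a$* differs from the reference law only in type 0, where the density of $(b,\xi)$ is multiplied by $1+f_a(b)\chi(\xi)$. It is admissible by Lemma 4.

We have $\int f_a\,db_d=0$, and among the $\xi_i$ and $p_i$ only $p_d$ depends on $b_d$. By Lemma 3, (5) and the homogeneity of $m_d$, the cost under law $a$ is
$$J_a(\theta)=\text{const}+\kappa\alpha\sum_{r\in\mathcal S}\Phi\Big(\frac{a-z}r\Big)+O(\eta),\qquad\kappa=\frac{\pi c_d\int\chi}{2\operatorname{vol}(B\times\Xi)}.$$
Choose $\alpha=2\varepsilon/(\kappa\,\#\mathcal S)$. The point with $z=a$ lies in $\Theta_0$, and there the second term equals $-2\varepsilon$. This term vanishes when $|z-a|>2d\bar r$. Hence, for small $\eta$,
$$\text{every }\varepsilon\text{-optimal point under law }a\text{ satisfies }|z-a|\le2d\bar r.\tag{10}$$

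*3.2.2. Evaluation of the Information.* Define the *ideal observation* of a run as follows. For type $k\ge1$ it is the type and the entire input. For type 0 it is the type together with $(\sigma,Y)$, where $Y=\xi+p$.

**Lemma 6.** For every $\theta\in\Theta$, the IPA record can be simulated from the ideal observation with total variation error at most $C\eta$ under every law $a$. The simulation rule does not depend on $a$. The cost record can be simulated in the same way without $\sigma$.

*Proof.* Only type 0 needs an argument. Discard the event, of probability $O(\delta)$, that $|u_k-u_l|\le d\delta$ for some $0\le l<k\le d$. Induction in (6) then gives
$$P_k=\min\{U_k,\ell_k\},\qquad\ell_k(t)=b_l+l\delta t+z_k-z_l,\quad l=l(k).$$
If $\sigma_k=0$, buffer $k$ has no event after time 0. If $\sigma_k=1$, it has exactly one: it becomes full strictly inside its burst, at
$$t_k=\frac{\tau_k+\delta(\ell_k(0)-\xi_k)}{1+(k-l)\delta^2}.\tag{11}$$
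The rates at time 0 and at the $t_k$ are determined by $\sigma$. The gradient of $\int P_k$ is $(1-t_k)\nabla(z_k-z_l)$ if $\sigma_k=1$, and zero otherwise.

Put $Y_k'=2\int_0^1P_k$. Put $\omega_k'=(t_k-\frac12)/\eta-2k$ if $\sigma_k=1$, and $\omega_k'=\omega_k$ otherwise. The IPA record is a fixed function of $(\sigma,Y',\omega')$, and the cost record is a fixed function of $Y'$.

Condition on $b$ and consider the map $\Psi(\xi,\omega)=(Y'-p,\omega')$. The quantity $Y_k'$ depends only on $(\xi_k,\omega_k)$. By (4), $\partial P_k(t)/\partial\xi_k$ equals $H(t)$ until the buffer fills or the burst ends, and is zero afterwards. Also, $\partial P_k(t)/\partial\omega_k$ is bounded by $\eta/\delta$ and vanishes outside a time interval of length $\delta$. Together with (11), this shows that $\Psi-\mathrm{id}$ has supremum norm and Lipschitz constant $O(\eta)$.

Thus $\Psi$ is injective, with Jacobian $1+O(\eta)$. The conditional density of $(\xi,\omega)$ is uniformly bounded and Lipschitz on a fixed box. By a change of variables, $\Psi$ alters this law by $O(\eta)$ in total variation, including a boundary layer of volume $O(\eta)$. We may therefore replace $(Y',\omega')$ by $Y$ and an independent uniform vector. ∎

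Let $I_a(\theta)$ be the chi-square divergence of the ideal observation under law $a$ from that under the reference law. Let $I_a^{\rm cost}(\theta)$ be the same quantity with $\sigma$ withheld. We write $\operatorname{avg}$ for the uniform average over $a\in A$.

**Lemma 7.** For every $\theta\in\Theta$,
$$\operatorname{avg}I_a(\theta)\le C\alpha^2\sum_{r\in\mathcal S}r^{d-2}.$$
If $\mathcal S=\{r\}$, then also $\operatorname{avg}I_a^{\rm cost}(\theta)\le C\alpha^2r^d$.

*Proof.* Only type 0 contributes. Let $q_a$ and $q$ be the densities of $(\sigma,Y)$ under the two laws. Then
$$(q_a-q)(\sigma,y)=\frac1{\operatorname{vol}(B\times\Xi)}\int_{z+\mathcal K_\sigma}f_a(b)\,\chi(y-p(b))\,db.\tag{12}$$

Suppose that (12) is nonzero, and let $b^*$ be a point where the integrand is nonzero. For all $b\in B$ we have $|p(b)-p(b^*)|\le2\gamma$, and hence $y-p(b)\in\Xi$. Moreover, $B\cap(z+\mathcal K_\sigma)$ contains $b^*+(\mathcal K_\sigma\cap[-\gamma/4,\gamma/4]^d)$. Thus $q(\sigma,y)\ge1/C$. Since $Y$ is bounded, $I_a\le C\sup|q_a-q|^2$.

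On $z+\mathcal K_\sigma$, the function $\chi(y-p(b))$ is $\chi$ composed with an affine map. We bound each scale in (12) by Lemma 5 when $|a-z|>2dr$, and by the volume of its support otherwise. This gives
$$|q_a-q|\le C\alpha\sum_{r\in\mathcal S}\big(r^{-1}\mathbf 1[|a-z|\le2dr]+r^{d-1}\big).$$
A sum of distinct powers of 2 is at most twice its largest term. Therefore
$$I_a\le C\alpha^2\Big(\sum_{r\in\mathcal S}r^{-2}\mathbf 1[|a-z|\le2dr]+\bar r^{\,2d-2}\Big).$$
Each indicator has average at most $Cr^d$, which proves the first claim.

When $\sigma$ is withheld, the integral in (12) extends over all $b$. Since $\int F=0$ and $\chi(y-p(b))$ is Lipschitz in $b$, the factor $r^{-1}$ improves to 1. The average divergence is then at most $C\alpha^2(r^d+r^{2d-2})\le C\alpha^2r^d$. ∎

**Theorem 1.** Let $d\ge2$, $K\ge4d$ and $\Lambda\ge\Lambda_d$. For all sufficiently small $\varepsilon$,
$$N_{\rm IPA}\ge C^{-1}\varepsilon^{-\frac{3d}{d+1}},\qquad N_{\rm cost}\ge C^{-1}\varepsilon^{-\frac{3d+2}{d+1}},\qquad N_{\rm rate}\ge C^{-1}\varepsilon^{-2}.$$
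For $d=2$ we have, in addition,
$$N_{\rm IPA}\ge C^{-1}\varepsilon^{-2}\log(1/\varepsilon).$$
The bounds for $d=2$ remain true if the inputs must also satisfy the assumptions of Panayiotou and Cassandras (2004) on $(0,1]$.

*Proof.* Take a successful procedure with $N$ runs. Choose $\eta$ so small that (10) holds and the errors of Lemma 6 total at most $1/10$ over $N$ runs. Feed the procedure simulated records.

Let $E_a$ be the event that its output satisfies $|z-a|\le2d\bar r$. Under law $a$, this event has probability at least $\frac23-\frac1{10}$. Under the reference law, its average probability is at most $C\bar r^{\,d}$, which is below $\frac1{10}$ for small $\bar r$.

The likelihood ratio of one ideal observation lies in $[\frac12,\frac32]$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, the relative entropy of the reference observation with respect to that under law $a$ is at most $I_a(\theta)$. Under the reference law, the chosen hedging points do not depend on $a$. By the chain rule, the average relative entropy of the whole experiment is at most $N\bar I$, where $\bar I=\sup_\theta\operatorname{avg}I_a(\theta)$. Pinsker's and Jensen's inequalities give
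$$\tfrac23-\tfrac15\le\sqrt{N\bar I/2},\qquad\text{so}\qquad N\ge\frac1{3\bar I}.$$
The same argument applies to the other two records, with their own divergences. It remains to choose $\mathcal S$.

(i) Take $\mathcal S=\{r\}$, with $r$ the smallest power of 2 satisfying (9). Then $\alpha\asymp\varepsilon$ and $r\asymp\varepsilon^{1/(d+1)}$. Lemma 7 gives $N_{\rm IPA}\ge C^{-1}\varepsilon^{-2}r^{2-d}$ and $N_{\rm cost}\ge C^{-1}\varepsilon^{-2}r^{-d}$, as claimed.

(ii) For $d=2$, let $\mathcal S$ consist of all powers of 2 in $[\varepsilon^{1/4},\varepsilon^{1/8}]$. Then (9) holds for small $\varepsilon$, and
$$\bar I\le C\alpha^2\,\#\mathcal S\le C\varepsilon^2/\log(1/\varepsilon).$$

(iii) For the rate record, take a single small $r$ that does not depend on $\varepsilon$. The chi-square divergence of the entire input is at most $\|f_a\|_\infty^2\le C\varepsilon^2$.

The last assertion follows from Lemma 4. ∎

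### 3.3 Attainability

We now show that these exponents are exact. The cost has a bounded number of possible kink directions, and we decompose it by frequency along all of the resulting edge directions at once.

*3.3.1. Cone Decomposition.* For a function in (2), let $Q_n$ be the polyhedron on which the piece with slope $n$ is the smallest piece. Take $Q_n$ to be empty if there is no such piece. By Lemma 1, the intersection $Q$ of $Q_n$ with a box is a polytope whose constraint normals come from a fixed finite list.

We use the following theorem (Varchenko (1987), Lawrence (1991)). Take a simple polytope and a linear functional that is nonconstant on its edges. At each vertex, form the cone spanned by the edge directions there, each oriented so that the functional increases. Then the indicator of the polytope equals, almost everywhere, a sum of the indicators of these cones with signs $\pm1$.

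Fix one functional that is generic for our list of normals. Each set $I$ of $d$ constraints with independent normals determines an intersection point $v_I$ and a fixed simplicial cone $\Gamma_I$. We obtain
$$\mathbf 1_Q=\sum_Is_I\mathbf 1_{v_I+\Gamma_I}\ \text{ a.e.},\qquad s_I\in\{0,\pm1\},\quad s_I=0\text{ unless }v_I\in Q.\tag{13}$$
If $Q$ is not simple, (13) follows by relaxing the constraints generically and passing to the limit along a subsequence with constant signs.

*3.3.2. Frequency Decomposition.* Let $\mathcal G$ be the finite set of unit edge directions of all the $\Gamma_I$. Let $\lambda_0$ be smooth and even, equal to 1 on $[-1,1]$ and zero outside $[-2,2]$. For $j\ge1$ put $\lambda_j(s)=\lambda_0(2^{-j}s)-\lambda_0(2^{1-j}s)$.

For $\mathbf j=(j_g)\in\mathbb Z_{\ge0}^{\mathcal G}$, let $\Delta_{\mathbf j}$ be the operator with Fourier multiplier $\prod_g\lambda_{j_g}(g\cdot\zeta)$. Each factor is a convolution along a line, with a kernel of uniformly bounded $L^1$ norm. Define
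$$R_{\mathbf j}=\max_g2^{j_g},\qquad V_{\mathbf j}=\min_{\text{bases }\mathcal B\subset\mathcal G}\ \prod_{g\in\mathcal B}2^{j_g}\ \le R_{\mathbf j}^d.$$
The support of the multiplier has volume at most $CV_{\mathbf j}$.

Let $\chi_0$ be smooth, equal to 1 on $\Theta_0$ and supported in the interior of $\Theta$. Put $G=\chi_0J$.

**Lemma 8.** Under A1–A3, $\|\Delta_{\mathbf j}G\|_\infty\le C/(R_{\mathbf j}V_{\mathbf j})$.

*Proof.* By (1) and Lemma 1, each partial derivative of $G$ is the time average of a bounded number of terms
$$\varphi(\theta)\,\mathbb E[W\mathbf 1_{Q_n}(\theta)].\tag{14}$$
Here $W$ is a bounded random variable, and $\varphi$ is one of $\chi_0$, $\partial_i\chi_0$ and $\theta_l\partial_i\chi_0$.

Let $\nu$ be the uniform density on a small cube in $\Theta$ at the corner $(2,\dots,2)$, lying coordinatewise above the support of $\chi_0$. Then
$$\varphi(\theta)=\iint\partial_1\cdots\partial_d\varphi(y)\,\nu(y')\,\mathbf 1[y\le\theta\le y']\,dy\,dy'.$$
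Applying (13) to $Q_n\cap[y,y']$ and integrating expresses (14) as $\sum_I\mathbf 1_{\Gamma_I}*\nu_I$, with signed measures $\nu_I$ supported in $\Theta$.

The point $v_I$ is a fixed invertible linear image of some number $j$ of intercept differences and $d-j$ coordinates of $(y,y')$. If $s_I\ne0$, the pieces involved meet at $v_I$. By A3, each $\nu_I$ therefore has a density bounded by $C$.

In the coordinates of its edge basis $\mathcal B$, $\mathbf 1_{\Gamma_I}$ is a product of unit step functions. The multiplier $\lambda_0$ turns a step into a bounded function. For $j\ge1$, the kernel of $\lambda_j$ is a rescaled Schwartz function of mean zero, so it turns a step into a function of $L^1$ norm at most $C2^{-j}$. Since $\nu_I$ is bounded and has bounded support, and the factors with $g\notin\mathcal B$ are bounded on $L^\infty$,
$$\|\Delta_{\mathbf j}(\mathbf 1_{\Gamma_I}*\nu_I)\|_\infty\le C\prod_{g\in\mathcal B}2^{-j_g}\le C/V_{\mathbf j}.$$
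Thus $\|\Delta_{\mathbf j}\nabla G\|_\infty\le C/V_{\mathbf j}$.

For $\mathbf j\ne0$, choose $g$ with $2^{j_g}=R_{\mathbf j}$. On the support of the multiplier, $|g\cdot\zeta|$ lies in $[R_{\mathbf j}/2,2R_{\mathbf j}]$. There, division by $ig\cdot\zeta$ agrees with a convolution along $g$ whose kernel has $L^1$ norm $C/R_{\mathbf j}$. Hence
$$\|\Delta_{\mathbf j}G\|_\infty\le\frac C{R_{\mathbf j}}\|\Delta_{\mathbf j}\nabla G\|_\infty,\tag{15}$$
and the claim follows. For $\mathbf j=0$ it holds because $G$ is bounded. ∎

**Theorem 2.** Let $d\ge2$. For all sufficiently small $\varepsilon$,
$$N_{\rm IPA}\le\varepsilon^{-\frac{3d}{d+1}}\log^C\frac1\varepsilon,\qquad N_{\rm cost}\le\varepsilon^{-\frac{3d+2}{d+1}}\log^C\frac1\varepsilon,\qquad N_{\rm rate}\le C\varepsilon^{-2}.$$
The first bound uses only $L$ and $\nabla L$ at independent uniform points of $\Theta$. For $d=2$ it holds without A3.

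*Proof.* By Lemma 1, $L$ is uniformly bounded and Lipschitz. The sums of $\Delta_{\mathbf j}$ over $\max_gj_g\le i$ form an approximate identity, so $G=\sum\Delta_{\mathbf j}G$.

For a small $\varepsilon_1$, retain the indices with $R_{\mathbf j}V_{\mathbf j}\le1/\varepsilon_1$. At most $(i+1)^{\#\mathcal G}$ indices have $R_{\mathbf j}V_{\mathbf j}=2^i$. So at most $\log^C(1/\varepsilon_1)$ terms are retained, and by Lemma 8 the others total at most $\varepsilon_1\log^C(1/\varepsilon_1)$. Dropping subscripts and using $V\le R^d$, a retained index satisfies
$$V\le\varepsilon_1^{-\frac d{d+1}},\qquad V/R^2\le V^{1-2/d}\le\varepsilon_1^{-\frac{d-2}{d+1}}.\tag{16}$$

We have $\Delta_{\mathbf j}G=k^0*G$, where the kernel satisfies $\|k^0\|_2^2\le CV$ and $\|k^0\|_\infty\le CV$. For $\mathbf j\ne0$, with $g$ as in (15), we also have $\Delta_{\mathbf j}G=k^1*(g\cdot\nabla G)$, where $\|k^1\|_2^2\le CV/R^2$ and $\|k^1\|_\infty\le CV/R$. These bounds follow from Plancherel's identity and the volume of the frequency support.

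Make a run at a uniform point $\theta'\in\Theta$. The gradient exists w.p. 1, and by Fubini's theorem both
$$k^0(\theta-\theta')\,(\chi_0L)(\theta')\qquad\text{and}\qquad k^1(\theta-\theta')\,g\cdot\nabla(\chi_0L)(\theta')$$
have mean $\Delta_{\mathbf j}G(\theta)$. Average them over $N$ runs. With cost records use the first. With IPA records use the second, except at $\mathbf j=0$.

Apply Bernstein's inequality, noting that $R\le1/\varepsilon_1$. With probability at least $2/3$, all retained terms are estimated to within $\varepsilon_1$ at all points of an $\varepsilon_1$-grid of $\Theta_0$, provided that
$$N\ge C\varepsilon_1^{-2}\log(1/\varepsilon_1)\times\begin{cases}\max V&\text{for cost records,}\\ \max V/R^2&\text{for IPA records.}\end{cases}$$
The grid point with the smallest estimated sum is then $\varepsilon_1\log^C(1/\varepsilon_1)$-optimal. Take $\varepsilon_1$ to be $\varepsilon$ divided by a large enough power of $\log(1/\varepsilon)$. Then (16) gives the first two bounds.

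For $d=2$, (15) gives $\|\Delta_{\mathbf j}G\|_\infty\le C/R$ without A3. We then retain all indices with $R\le1/\varepsilon_1$ and use $V/R^2\le1$.

Finally, a rate record determines $L$ on all of $\Theta$. For a uniformly bounded, uniformly Lipschitz family indexed by a box, the sample mean $\bar L_N$ satisfies $\mathbb E\sup_\Theta|\bar L_N-J|\le C/\sqrt N$ (van der Vaart (1998), Example 19.7 and Corollary 19.35). Minimizing $\bar L_N$ and applying Markov's inequality gives the third bound. ∎

Theorems 1 and 2 establish the table of Section 1 for $K\ge4d$ and $\Lambda\ge\Lambda_d$. The powers of the logarithm have not been optimized. We have not determined the exponent for $d\ge3$ without A3, for independent or Markovian machines, or for an observer who measures the buffer contents exactly at all times.
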